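# On Metropolis-Hastings Acceleration by Repeated Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Gelfand and Sahu (1994) proposed resampling parallel Metropolis-Hastings chains, with weights derived by pretending that the chains are already stationary. We ask what these weights do if they are used at every iteration. Let the rejection probability be at most $r^*<1$, and let the kernel of accepted moves be nonnegative definite, as it is for normal random walk and independence proposals. With infinitely many chains, the Kullback-Leibler divergence of the target from the $t$th iterate is then at most $(r^*)^t/(1-r^*)$, for every starting distribution. For a nonatomic target and a bounded proposal density, the worst-case rate is exactly the supremum of the rejection probability. Under the first two hypotheses we also bound the error for finitely many chains. This bound involves the size of the region carrying most of the target and the time needed to spread over it, but no spectral gap. Without definiteness, the infinite system converges if $r^*<1/2$ and the starting density is comparable to the target. For every $r^*>1/2$ it can instead stay concentrated on a set of arbitrarily small probability.

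**Key words:** Interacting chains; Kullback-Leibler divergence; Markov chain Monte Carlo; Metropolis-Hastings algorithm; Nonnegative definite kernel; Resampling; Weighted bootstrap.

## 1 Introduction

Parallel runs of a Markov chain provide, at each iteration, a sample from the current marginal density $h^{(t)}$. Gelfand and Sahu (1994) suggested accelerating convergence to the target $h$ by resampling with estimates of the weights $h/h^{(t)}$. For a Metropolis-Hastings algorithm with rejection probability $r$,
$$h^{(t)}=s^{(t-1)}+r\,h^{(t-1)},$$
where $s^{(t-1)}$ is the contribution of accepted moves. Only this contribution can be estimated by a simple average over the chains. They therefore set $h^{(t-1)}\approx h^{(t)}$ and solved, which gives the weights $h(1-r)/s^{(t-1)}$.

Away from stationarity these weights are in general wrong, even with infinitely many chains. Gelfand and Sahu recommended resampling only a few times, and their experiments with it concerned the Gibbs sampler. What happens if the approximate weights are used at every iteration? We know of no earlier study of this question.

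The answer turns on whether the kernel of accepted moves is nonnegative definite. Suppose it is, and that $r\le r^*<1$. Then the system with infinitely many chains converges at rate $r^*$, with one constant for all targets and starting distributions (Theorem 1). Multimodality, heavy tails and high correlation matter only through the rejection probability. Theorem 3 gives a counterpart for finitely many chains, once they have had time to spread over the target. Without definiteness there is a threshold at $r^*=1/2$. Below it, the infinite system converges from any density comparable to $h$ (Theorem 2). Above it, an arbitrarily small negative eigenvalue can destroy convergence (Theorem 4).

The closest earlier work concerns other interacting samplers. Lu, Lu and Nolen (2019) and Lu, Slepčev and Wang (2023) obtain target-independent rates for birth-death dynamics. These dynamics use the exact current density, and the bounds require a lower bound on the starting density. For an implementable, smoothed version, the latter paper proves convergence as the bandwidth tends to zero. Lindsey, Weare and Zhang (2022) treat the formal limit of a "teleporting" ensemble on a finite space. Their asymptotic rate is free of the spectral gap, but their global bound depends on the start. See also Clarté, Diez and Feydy (2022) for compact spaces. Theorem 1 holds on a general space, at a fixed proposal scale, and uniformly over all starts, including point masses.

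Section 2 describes the scheme and proves the basic inequality. Section 3 treats infinitely many chains and Section 4 finitely many. Section 5 gives two examples, one of acceleration and one of failure.

## 2 Metropolis-Hastings Algorithms and Resampling

### 2.1 Notation and Review

The target $H$ has a strictly positive density $h$ with respect to a $\sigma$-finite measure on a standard Borel space $\mathcal U$. The proposal density $q(u;v)$ is finite and strictly positive, and any proposal falling outside $\mathcal U$ is rejected. A proposal $v$ from $u$ is accepted with probability $\alpha(u;v)=\min\{1,h(v)q(v;u)/(h(u)q(u;v))\}$. Define the symmetric kernel
$$k(u,v)=\frac{\alpha(u;v)q(u;v)}{h(v)}=\min\left\{\frac{q(u;v)}{h(v)},\frac{q(v;u)}{h(u)}\right\}.$$
The acceptance probability at $u$ is $a(u)=\int k(u,v)H(dv)$, and $r=1-a$. Throughout, $r^*<1$ is an upper bound for $r$, and $a_0=1-r^*$.

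We write $\nu(g)=\int g\,d\nu$, and $g\nu$ for the measure with density $g$ with respect to $\nu$. Put
$$K\nu(u)=\frac1{a(u)}\int k(u,v)\,\nu(dv).$$
Thus $K(1_SH)(u)$ is the probability that an accepted move from $u$ lands in $S$. We have
$$KH=1,\qquad \int aK\nu\,dH=\int a\,d\nu. \tag{1}$$
If the chains have distribution $G$ at time $t-1$, then $s^{(t-1)}=h\,aKG$. The Gelfand-Sahu weight is therefore $1/KG$.

### 2.2 The Resampling Scheme

Let $u_1,\dots,u_m$ be the states at time $t$, with empirical distribution $\hat G_t$. One iteration has three steps.

1. Move each $u_j$ to $y_j$ by an independent Metropolis-Hastings transition.
2. Give $y_j$ the weight
$$W_j=\frac{\hat a_j}{m^{-1}\sum_i k(y_j,u_i)}=\frac{\hat a_j}{a(y_j)K\hat G_t(y_j)} .$$
3. Draw $m$ new states independently from the $y_j$, with probabilities proportional to the $W_j$. (If all the weights vanish, keep the $y_j$.)

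Here $\hat a_j$ is either $a(y_j)$ or, as Gelfand and Sahu suggest, an average of $\alpha(y_j;v)$ over fresh independent proposals $v$. In both cases $\hat a_j\in[0,1]$ and $\hat a_j$ is conditionally unbiased for $a(y_j)$. The normalizing constant of $h$ cancels in step 3.

One transition from $G$ has distribution $(aKG)H+rG$, the two terms coming from accepted and rejected proposals. Weighting by $1/KG$ gives $\Phi(G)$, where for a finite nonzero measure $\nu$
$$\Phi(\nu)=aH+r\,\sigma_\nu,\qquad \sigma_\nu=\frac{\nu}{K\nu}, \tag{2}$$
with $1/\infty=0$. Both $\sigma_\nu$ and $\Phi(\nu)$ are unchanged when $\nu$ is multiplied by a positive constant. By the system with infinitely many chains we mean the recursion
$$\nu_0=G_0,\qquad \nu_{t+1}=\Phi(\nu_t),\qquad G_t=\nu_t/\nu_t(\mathcal U). \tag{3}$$
This is equation (11) of Gelfand and Sahu, with $s^{(t-1)}/(1-r)$ as the density estimate, applied at every iteration.

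### 2.3 Definite Algorithms

Call the algorithm *definite* if $k(u,v)=\langle\phi(u),\phi(v)\rangle$ for a measurable map $\phi$ into a separable Hilbert space.

This holds whenever $q(u;v)=\langle\chi(u),\chi(v)\rangle g(v)$ for such a map $\chi$ and a positive function $g$. Indeed, we may take
$$\phi(u)=\chi(u)\otimes 1_{(0,\,g(u)/h(u))},$$
with the second factor in $L^2(0,\infty)$. Constant $\chi$ gives every independence proposal. Taking $g=1$ and $\chi(u)$ to be the $N(u,\Sigma/2)$ density gives $N(0,\Sigma)$ increments, and mixing over the scale gives multivariate $t$ increments. This positivity is known; see Baxendale (2005) and Rudolf and Ullrich (2013).

For a definite algorithm put $\kappa(u)=k(u,u)^{1/2}$. For a signed measure $\Delta$ with $|\Delta|(\kappa)<\infty$, let $\|\Delta\|$ be the Hilbert norm of $\int\phi\,d\Delta$. Then $\|\Delta\|^2=\iint k\,d\Delta\,d\Delta$ and $|aK\Delta|\le\kappa\|\Delta\|$.

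**Lemma 1:** *Let the algorithm be definite, let $\nu$ be a finite nonzero measure, and write $\sigma=\sigma_\nu$.*

*(a) If $\sigma(|\psi|\kappa)<\infty$, then $\|\psi\sigma\|^2\le\int a\psi^2d\sigma$.*

*(b) If $|\Delta|(\kappa)<\infty$, then $\int a(K\Delta)^2d\sigma\le\|\Delta\|^2$.*

*(c) If $\gamma\ge0$, then $\int a\{K(\gamma H)\}^2d\sigma\le\int a\gamma^2dH$. In particular,*
$$\int a\,d\sigma\le\int a\,dH,\qquad \Phi(\nu)(\mathcal U)\le 1/a_0. \tag{4}$$

**Proof:** For (a), put $w=\psi/K\nu$. Since $k$ is positive and symmetric,
$$\|\psi\sigma\|^2\le\iint k(u,v)\,\frac{w(u)^2+w(v)^2}2\,\nu(du)\nu(dv)=\int w^2aK\nu\,d\nu=\int a\psi^2d\sigma .$$

For (b), let $E_n=\{\kappa\le n,\ |K\Delta|\le n,\ K\nu\ge1/n\}$ and $\psi=1_{E_n}K\Delta$. The integral $I_n=\int_{E_n}a(K\Delta)^2d\sigma$ is finite. By Cauchy-Schwarz and (a),
$$I_n=\iint k(u,v)\psi(u)\,\sigma(du)\Delta(dv)\le\|\psi\sigma\|\,\|\Delta\|\le I_n^{1/2}\|\Delta\|.$$
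Since $E_n\uparrow\mathcal U$, (b) follows.

For (c), apply (b) to $\Delta=\gamma1_{\{\gamma\le n,\,\kappa\le n\}}H$. Since $\sigma_H=H$, part (a) gives $\|\Delta\|^2\le\int a\gamma^2dH$, and we let $n\to\infty$. The choice $\gamma=1$ gives the first inequality in (4). It follows that $\Phi(\nu)(\mathcal U)\le1+r^*/a_0=1/a_0$. $\square$

### 2.4 Additional Remarks

The map $\nu\mapsto\nu/K\nu$ is familiar in other subjects. It is the multiplicative update for nonnegative least squares of Daube-Witherspoon and Muehllehner (1986). Eggermont (1990) analyzed such updates using Kullback-Leibler divergence, and Lemma 1(a) is the majorization used by Lee and Seung (2001). On a finite space with constant $a$, the first inequality in (4) is essentially a case of the maximum diversity theorem (Leinster and Meckes 2016). Definiteness also governs stability in models of ecological competition (Jabin and Raoul 2011).

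One can obtain exact weights by giving up the accept-reject step and weighting the proposals instead (see, e.g., Elvira *et al.* 2017). With infinitely many draws, that method reaches $H$ in one step, but it replaces every state at every iteration. The weights studied here are constant at stationarity and act as a correction to an ordinary Metropolis-Hastings run. We make no efficiency comparison between the two. We also count iterations rather than computing time; a direct evaluation of the weights takes order $m^2$ operations.

## 3 Infinitely Many Chains

### 3.1 The Definite Case

Linearization suggests what to expect. If $\nu=(1+g)H$, then to first order $\Phi$ replaces $g$ by $r\{g-K(gH)\}$. The slowly decaying components of the ordinary chain have $K(gH)\approx g$, so they are nearly removed in one step. The following result is global. We write $\mathrm{KL}(H\|G)=\int\log(dH/dG)\,dH$.

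**Theorem 1:** *Let the algorithm be definite, with $r\le r^*<1$.*

*(i) For every starting distribution $G_0$ and every $t\ge1$, the recursion (3) satisfies*
$$\mathrm{KL}(H\|G_t)\le\frac{(r^*)^t}{1-r^*}. \tag{5}$$

*(ii) If $H(\{u\})=0$, $\sup_vq(v;u)<\infty$ and $G_0=\delta_u$, then $\mathrm{KL}(H\|G_t)\ge c_u\,r(u)^t$ for some $c_u>0$ and all $t\geq 1$. Hence, if $H$ has no atoms and $q$ is bounded,*
$$\lim_{t\to\infty}\Big\{\sup_{G_0}\mathrm{KL}(H\|G_t)\Big\}^{1/t}=\sup_ur(u).$$

**Proof:** Let $\ell(x)=x-1-\log x$. For a finite measure with Lebesgue decomposition $\nu=\rho H+\nu^\perp$, define
$$D(\nu)=\int a\,\ell(\rho)\,dH+\int a\,d\nu^\perp=\int a\,d\nu-\int a\,dH-\int a\log\rho\,dH .$$
We show that $D(\nu_t)\le(r^*)^t$. Write $\nu_t=\rho_tH+\nu_t^\perp$ and $\sigma_t=\sigma_{\nu_t}$. These measures are finite by (4).

For the first step, use $\rho_1\ge a$, $a\log(1/a)\le r$ and (4):
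$$D(\nu_1)\le\int(a^2+r^*a-a+r)\,dH=\int(r^2+r^*a)\,dH\le r^*.$$

Now let $t\ge1$. Since $\nu_t\ge a_0H$, both $\rho_t$ and $K\nu_t$ are at least $a_0$. Both are $H$-integrable, and so their logarithms are too. The absolutely continuous part of $\sigma_t$ has density $\rho_t/K\nu_t$. Using (4), then $\log x\le x-1$, and then (1),
$$\begin{aligned}
D(\sigma_t)&=\int a\,d\sigma_t-\int a\,dH-\int a\log\rho_t\,dH+\int a\log K\nu_t\,dH\\
&\le-\int a\log\rho_t\,dH+\int a\,(K\nu_t-1)\,dH=D(\nu_t).
\end{aligned}$$
Convexity and $\ell(1)=0$ give $\ell(a+rx)\le r\,\ell(x)$. Also $\nu_{t+1}^\perp=r\sigma_t^\perp$. Hence
$$D(\nu_{t+1})\le r^*D(\sigma_t)\le r^*D(\nu_t),$$
which proves the claim. With $\epsilon_t=(r^*)^t/a_0$ we obtain
$$\mathrm{KL}(H\|G_t)=\log\nu_t(\mathcal U)-\int\log\rho_t\,dH\le\int\ell(\rho_t)\,dH+\nu_t^\perp(\mathcal U)\le\epsilon_t .$$
This is (i).

The inequality $\ell(x)\ge(x-1)^2/\{2\max(x,1)\}$ implies $|x-1|\le2\ell(x)+\{2\ell(x)\}^{1/2}$. The last display therefore also gives
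$$|\nu_t-H|(\mathcal U)\le2\epsilon_t+(2\epsilon_t)^{1/2}. \tag{6}$$

For (ii), equation (2) gives $\nu_t(\{u\})=r(u)^t/\prod_{s<t}K\nu_s(u)$. The function $k(u,\cdot)\le q(\cdot\,;u)/h(u)$ is bounded. By (6), $\sum_s|K\nu_s(u)-1|<\infty$, so the product is bounded above. Since $\nu_t(\mathcal U)\le1/a_0$, we get $G_t(\{u\})\ge c_u\,r(u)^t$. Finally, Jensen's inequality gives
$$\mathrm{KL}(H\|G_t)\ge-\log\{1-G_t(\{u\})\}\ge G_t(\{u\}).\qquad\square$$

By Pinsker's inequality, (5) bounds the variation distance by $(\epsilon_t/2)^{1/2}$. For the ordinary chain with a nonatomic target, an essential supremum of $r$ below one is necessary for geometric ergodicity, but not sufficient (Roberts and Tweedie 1996). For (3) with a definite algorithm, a uniform bound on $r$ below one is sufficient.

### 3.2 Arbitrary Proposals

Definiteness can be dropped when acceptance is uniformly more likely than rejection.

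**Theorem 2:** *Let $r\le r^*<1/2$. Let $G_0=\rho_0H$ with $R_0=\sup\rho_0/\inf\rho_0<\infty$. Then the recursion (3) satisfies*
$$\sup\left|\frac{dG_t}{dH}-1\right|\le(2r^*)^t(R_0-1).$$

**Proof:** Write $\nu_t=\rho_tH$ and $R_t=\sup\rho_t/\inf\rho_t$. Since $K\nu_t(u)$ is an average of $\rho_t$, the ratio $\rho_t/K\nu_t$ lies in $[1/R_t,R_t]$. By (2),
$$a_0+r^*/R_t\le\rho_{t+1}\le a_0+r^*R_t.$$
Therefore
$$R_{t+1}-1\le\frac{r^*(R_t^2-1)}{a_0R_t+r^*}\le2r^*(R_t-1),$$
because $a_0R_t+r^*\ge(R_t+1)/2$. The normalized density $dG_t/dH$ lies in $[1/R_t,R_t]$, and the result follows. $\square$

Section 5.2 shows that $1/2$ cannot be replaced by any larger number.

## 4 Finitely Many Chains

No bound as uniform as (5) can hold for fixed $m$, since the chains cannot reweight a region they have not visited. We therefore introduce a region that matters and a time needed to cover it.

Let $N\ge1$ and $\beta>0$. Call $C\subset\mathcal U$ an $(N,\beta)$-*core* if

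- $\kappa^2\le N$ on $C$, and $\int_{C^c}\kappa\,dH\le\beta$;
- some $\gamma\ge0$ with $H(\gamma^2)\le\beta^2$ satisfies $K(\gamma H)\ge1$ on $C^c$.

A core may omit the tails and the valleys between modes. By Lemma 1(c), applied to $\nu$ and to $H$, every finite nonzero $\nu$ satisfies
$$\int_{C^c}a\,d\sigma_\nu\le\beta^2,\qquad\Phi(\nu)(C^c)\le\beta^2/a_0. \tag{7}$$

Fix the starting states and a number $\eta\in(0,1]$. Define the nonrandom sets
$$S_0=\{u\in C:K\hat G_0(u)\ge\eta\},\qquad S_{j+1}=\{u\in C:K(1_{S_j}H)(u)\ge\eta\}.$$
We say that the start *covers $C$ in $\tau$ steps at level $\eta$* if $S_j=C$ for all $j\ge\tau$.

**Theorem 3:** *Let the algorithm be definite, with $r\le r^*<1$. Suppose the start covers an $(N,\beta)$-core in $\tau$ steps at level $\eta$. There is a constant $c$, depending only on $r^*$, such that for all $|\psi|\le1$, $n\ge1$ and $t>\tau+n$, the scheme of Section 2.2 satisfies*
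$$E\big|\hat G_t(\psi)-H(\psi)\big|\le c\,(r^*)^{n/2}+c\left(\frac3{a_0^2}\right)^{n}\left(\beta+\frac{Nt}{\sqrt{\eta^3m}}\right)^{1/2}. \tag{8}$$

**Proof:** Constants in $O(\cdot)$ depend only on $r^*$. Put $\theta=Nt/\sqrt{\eta^3m}$. We may assume $\theta\le1$ and $\beta^2\le a_0/2$, since otherwise (8) is trivial. Put $\lambda=a_0\eta\theta/(2t)$, so that
$$\frac N{\lambda m}=\frac{2\eta^2\theta}{a_0Nt}=O(\theta). \tag{9}$$

Let $E_s$ denote expectation given the history up to time $s$. For the iteration from $s$ to $s+1$, write
$$\bar W=\frac1m\sum_jW_j,\qquad\tilde\nu=\frac1m\sum_jW_j\delta_{y_j},\qquad\hat\nu_{s+1}=\bar W\hat G_{s+1},\qquad\xi_{s+1}=\hat\nu_{s+1}-\Phi(\hat G_s).$$
By Section 2.2, $E_s\hat\nu_{s+1}=E_s\tilde\nu=\Phi(\hat G_s)$. In particular $E_s\bar W\le1/a_0$, by (4).

*Step 1: a variance bound.* Let $g$ be a Hilbert-valued function determined by the history up to time $s$. Given the moves and weights, $\hat\nu_{s+1}(g)$ has mean $\tilde\nu(g)$ and variance at most
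$$\bar W\,\tilde\nu(|g|^2)/m. \tag{10}$$
Suppose $|g|\le1_S$, where $K\hat G_s\ge\lambda$ on $S$. Then $W_j\le1/(a_0\lambda)$ whenever $y_j\in S$. So (10) is at most $\bar W/(a_0\lambda m)$. By independence of the moves, the conditional variance of $\tilde\nu(g)$ is at most $E_s\bar W/(a_0\lambda m)$. Hence
$$E_s|\xi_{s+1}(g)|^2\le\frac2{a_0^2\lambda m}. \tag{11}$$

*Step 2: the chains cover the core.* Let $\mathcal A_s$ be the event that $K\hat G_s\ge\lambda$ on $S_s$. Then $\mathcal A_0$ holds. For $u\in S_{s+1}$, since $\Phi(\hat G_s)\ge a_0H$,
$$K\hat\nu_{s+1}(u)\ge K(1_{S_s}\hat\nu_{s+1})(u)\ge a_0\eta-\frac{\sqrt N}{a_0}\,\|1_{S_s}\xi_{s+1}\|.$$
Thus $\mathcal A_{s+1}$ holds provided that
$$\|1_{S_s}\xi_{s+1}\|\le\frac{a_0^2\eta}{2\sqrt N}\qquad\text{and}\qquad\bar W\le t/\theta.$$
On $\mathcal A_s$, apply (11) to $g=1_{S_s}\phi/\sqrt N$. By Chebyshev's inequality and (9), the first condition fails with conditional probability $O(\theta/t)$. By Markov's inequality, so does the second. Hence $\mathcal A_0,\dots,\mathcal A_t$ all hold with probability $1-O(\theta)$.

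Next let $s\ge\tau$, so that $S_s=C$. By (7), $E_s\hat\nu_{s+1}(C)\ge\int_Ca\,dH\ge a_0/2$. On $\mathcal A_s$, (11) and (9) give $\hat\nu_{s+1}(C)\ge a_0/4$ except with conditional probability $O(\theta)$. By (7) and Markov's inequality, $\hat\nu_{s+1}(C^c)\le a_0\beta/4$ except with conditional probability $O(\beta)$.

Put $t_0=t-n>\tau$, and define
$$\mathcal B_s=\mathcal A_s\cap\{\hat\nu_s\ne0,\ \hat G_s(C^c)\le\beta\},\qquad\mathcal B=\bigcap_{s=t_0}^{t-1}\mathcal B_s .$$
We have shown that $P(\mathcal B^c)=O(n(\beta+\theta))$.

*Step 3: the error of one iteration.* Let $t_0\le s<t$, and let $|g|\le1$ be a real function determined by the history up to time $s$. We claim that on $\mathcal B_s$
$$E_s\big\{|\xi_{s+1}(g)|+\|g\xi_{s+1}\|\big\}=O\big((\beta+\theta)^{1/2}\big). \tag{12}$$
The contribution of $g1_C$ is $O(\theta^{1/2})$, by (9) and by (11) applied to $g1_C$ and $g1_C\phi/\sqrt N$. By (7), $E_s|\xi_{s+1}(g1_{C^c})|\le2\beta^2/a_0$. By Jensen's inequality and the positivity of $k$,
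$$E_s\|g1_{C^c}\xi_{s+1}\|\le2E_s\|1_{C^c}\hat\nu_{s+1}\|.$$
Write $1_{C^c}\hat\nu_{s+1}=\nu'+\nu''$, according to whether a resampled point came from an accepted or a rejected proposal. For the first part,
$$E_s\|\nu'\|\le E_s\nu'(\kappa)=\int_{C^c}a\kappa\,dH\le\beta .$$

For the second part, let $J$ index the chains lying outside $C$ whose proposals were rejected. For $j\in J$,
$$W_j\le\frac1{a(u_j)K\hat G_s(u_j)}\le\frac m{\kappa(u_j)^2}.$$
Given the moves and weights, $\nu''$ has mean $m^{-1}\sum_{j\in J}W_j\delta_{u_j}$. By the first inequality, this measure is at most $1_{C^c}\sigma_{\hat G_s}/a_0$. By Lemma 1(a) and (7), its norm is at most $\beta/a_0$. By the second inequality and the argument for (10), the variance of $\int\phi\,d\nu''$ is at most $\bar W|J|/m\le\bar W\beta$. Hence $E_s\|\nu''\|^2\le\beta^2/a_0^2+\beta/a_0$, and (12) follows.

*Step 4: comparison with (3).* Let $\nu_{t_0}=\hat G_{t_0}$ and $\nu_{s+1}=\Phi(\nu_s)$. For $s>t_0$ put
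$$\Delta_s=\hat\nu_s-\nu_s,\qquad b_s=\frac r{K\nu_s}\le\frac1{a_0},\qquad\hat\sigma_s=\sigma_{\hat G_s}.$$
The functions $b_s$ are determined by the history up to time $t_0$. All these measures integrate $\kappa$, since $H(\kappa)<\infty$ and each is bounded by a multiple of $H$ plus finitely many atoms.

We have $\Delta_{t_0+1}=\xi_{t_0+1}$. On $\mathcal B$, for $t_0<s<t$, the identity $(K\hat\nu_s)\hat\sigma_s=\hat\nu_s$ and (2) give
$$\Delta_{s+1}=b_s\Delta_s-b_s(K\Delta_s)\hat\sigma_s+\xi_{s+1}. \tag{13}$$
For $|g|\le1$, Lemma 1(a) and (b) give
$$\|gb_s(K\Delta_s)\hat\sigma_s\|\le a_0^{-1}\|\Delta_s\|.$$
Cauchy-Schwarz, Lemma 1(b) and (4) give
$$\Big|\int gb_sK\Delta_s\,d\hat\sigma_s\Big|\le a_0^{-2}\int a|K\Delta_s|\,d\hat\sigma_s\le a_0^{-2}\|\Delta_s\|.$$

Let $e_s$ be the supremum of $E[1_{\mathcal B}\{|\Delta_s(g)|+\|g\Delta_s\|\}]$ over functions $|g|\le1$ determined by the history up to time $t_0$. By (12), $e_{t_0+1}=O((\beta+\theta)^{1/2})$. By (12), (13) and the last two displays,
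$$e_{s+1}\le3a_0^{-2}e_s+O\big((\beta+\theta)^{1/2}\big).$$
Therefore $e_t=O\big((3/a_0^2)^n(\beta+\theta)^{1/2}\big)$.

Finally, $|\hat G_t(\psi)-H(\psi)|\le|\hat\nu_t(\psi)-H(\psi)|+|\hat\nu_t(\mathcal U)-1|$. Since (6) holds for every starting distribution, $|\nu_t-H|(\mathcal U)=O((r^*)^{n/2})$. The left side of (8) is thus at most $2P(\mathcal B^c)+2e_t+O((r^*)^{n/2})$. $\square$

Restarting the limiting recursion a fixed time in the past is a standard device for particle systems (Del Moral and Guionnet 2001). Lemma 1 allows its use here although the weights are unbounded.

To interpret (8), fix an accuracy $\varepsilon$. We can choose $n$, $\beta$ and $c'$, depending only on $\varepsilon$ and $r^*$, so that the error at time $\tau+n+1$ is at most $\varepsilon$ whenever
$$m\ge c'N^2(\tau+1)^2/\eta^3. \tag{14}$$
Suppose that *every* start covers the core in $\tau$ steps at level $\eta$. Then, by the Markov property, the same $m$ gives accuracy $\varepsilon$ at each later time as well. We do not claim that the dependence on $m$ in (8) is optimal. For random walk proposals $N$ typically grows exponentially with the dimension, so the bound is meant for low dimensional problems.

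## 5 Two Examples

The first example applies Theorems 1 and 3 to random walk algorithms that mix slowly. The second shows that resampling can ruin an algorithm that mixes quickly.

### 5.1 Slowly Mixing Random Walks

Let $H$ be any location mixture of $N_d(z,I)$ distributions, and use increments $Z\sim N_d(0,I/d)$. For a single component, the density ratio of a move from $u$ is $\exp\{-(u-z)^TZ-|Z|^2/2\}$. The linear term is nonnegative for at least one of $\pm Z$. The acceptance probability is therefore at least
$$\tfrac12Ee^{-|Z|^2/2}\ge\tfrac12e^{-1/2}>0.3,$$
as in Andrieu *et al.* (2024). For a mixture, the ratio is an average of such ratios with weights depending only on $u$. Since $\min(1,\cdot)$ is concave, the same bound holds. Theorem 1 gives
$$\mathrm{KL}(H\|G_t)\le(0.7)^t/0.3 .$$
With infinitely many chains, 23 iterations bring the divergence below $10^{-3}$, whatever the dimension, the mixing distribution and the start.

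For finite $m$, fix $d$ and $p\in(0,1)$, and take $H=pN_d(0,I)+(1-p)N_d(z,I)$. Start half the chains at each center. Let $C$ be the union of the balls of radius $R$ about the centers. Let $\gamma$ equal 2 at points farther than $R/2$ from both centers, and 0 elsewhere.

From a point outside $C$, an accepted move lands where $\gamma=0$ with probability at most $P(|Z|\ge R/2)/0.3$. So $K(\gamma H)\ge1$ on $C^c$ for large $R$. Since $\kappa^2=q(0;0)/h$, both $\int_{C^c}\kappa\,dH$ and $H(\gamma^2)$ tend to zero as $R\to\infty$, uniformly in $z$. For fixed $R$, $h$ is bounded below on $C$ and $k$ is bounded below on each ball, again uniformly in $z$. Hence $N$ and $\eta$ can be chosen free of $z$, with $\tau=0$.

By Theorem 3, any given accuracy is reached with $t$ and $m$ that do not depend on the distance between the modes. Without resampling, for fixed $t$ and $|z|\to\infty$, half the chains remain near each center, whatever the value of $p$.

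Resampling also speeds exploration. Let $H$ be uniform on $[0,L]$ for an integer $L\ge1$, and use increments with the standard normal density $\varphi$. Then $k(u,v)=L\varphi(u-v)$. We may take $r^*=2/3$, $C=[0,L]$, $N=L$, any $\beta>0$, and $\eta=0.05<\varphi(2)$.

For any start, some unit interval holds a fraction at least $1/L$ of the chains, and so lies in $S_0$. Each step extends this interval by one unit on either side until it meets the boundary, so we may take $\tau=L$. By (14), for any fixed accuracy, $O(L^4)$ chains attain that accuracy at each time after $L+O(1)$, from any start. An ordinary chain started at 0 needs order $L^2$ iterations, since each step raises its second moment by at most $1+\sup_u2u\varphi(u)<2$.

### 5.2 A Pathological Example

One might hope that a nearly definite algorithm, with rejection probability only a little above $1/2$, is safe. It need not be.

**Theorem 4:** *Let $1/2<r<1$ and $0<\varepsilon<1$. There is a Metropolis-Hastings algorithm on six states, with a strictly positive proposal and constant rejection probability $r$, such that:*

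*(i) the transition matrix of accepted moves has no eigenvalue below $-\varepsilon$;*

*(ii) the second largest eigenvalue modulus of the ordinary chain is $r$;*

*(iii) for some set $B$ with $H(B)<\varepsilon$ and some strictly positive $G_0$, the recursion (3) has $G_t(B)>1-\varepsilon$ for all $t$.*

**Proof:** Put $a=1-r$. For $0<\omega<\varepsilon$, the matrix
$$M=\begin{pmatrix}\omega&1-\omega\\ \varepsilon&1-\varepsilon\end{pmatrix}$$
is reversible for the distribution $\pi$ with $\pi_1/\pi_2=\varepsilon/(1-\omega)$. Note that $\pi_1<\varepsilon$.

On $\{1,2\}\times\mathbb Z_3$ let $h(i,z)=\pi_i/3$ and $B=\{1\}\times\mathbb Z_3$. From $(i,z)$ propose $(j,z+y)$ with probability $M_{ij}w(y)$, where $w(0)=w(-1)=a/3$ and $w(1)=1-2a/3$. This move is proposed and accepted with probability
$$M_{ij}\min\{w(y),w(-y)\}=aM_{ij}/3.$$
So the rejection probability is $r$. The matrix of accepted moves has entries $M_{ij}/3$ and eigenvalues $1$, $\omega-\varepsilon$ and $0$. The ordinary chain has eigenvalues $1$, $r+a(\omega-\varepsilon)$ and $r$. This proves (i) and (ii).

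Let $dG_0/dH$ depend only on $i$. The same is then true of $dG_t/dH$. Let $x_t$ be the ratio of its value on $B$ to its value on $B^c$. By (2), $x_{t+1}=F_\omega(x_t)$, where
$$F_\omega(x)=\frac{a+rx/(1-\omega+\omega x)}{a+r/(1-\varepsilon+\varepsilon x)} .$$
This function is increasing in $x$, and $F_0(x)/x\to r/a>1$ as $x\to\infty$. Choose $x_0\ge\varepsilon^{-2}$ with $F_0(x_0)>x_0$. Then choose $\omega>0$ so small that $F_\omega(x_0)>x_0$. By induction $x_t\ge x_0$ for all $t$. Hence
$$\frac{G_t(B)}{G_t(B^c)}=\frac{x_t\,\varepsilon}{1-\omega}\ge\frac1\varepsilon ,$$
which proves (iii). $\square$

In this example the ordinary transition matrix has only positive eigenvalues. Theorem 1 therefore needs definiteness of the accepted moves; positivity of the full transition kernel is not enough.
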